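# The exact cost of the bilinear Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a polynomial $f$ can be evaluated with $L$ multiplications, linear operations being free. Automatic differentiation then evaluates its bilinear Hessian with $9L$ multiplications, and one may ask how much a derivation by hand can save. We determine the worst case over $f$ of the best exact straight-line program, up to an error $O(L^{3/4})$. It is $7L$ for the bilinear Hessian, $5L$ for the quadratic form in Newton's step rule, and $(2k+1)L$ for a directional derivative of any fixed order $k$. For the Hessian operator we prove the bounds $7L-O(L^{3/4})$ and $8L$. The lower bounds hold already for a single partial derivative of a generic (not explicit) functional, and they exceed the cost of finite differences. The main tool is a theorem that lifts a representation of a cubic form from a small generic subspace to a subspace of small codimension. It also yields $N\times N\times N$ tensors whose rank exceeds their border rank by a constant times $N^2$.

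## 1 Introduction

In large scale optimization the Hessian matrix is out of reach, but many methods need only a few numbers derived from it. Newton's step rule along a direction $u$ needs $\mathcal H|_x(u,u)$, where $\mathcal H|_x=d^2f|_x$ is the *bilinear Hessian* of the objective $f$. Daniel's conjugate gradient rule also needs a mixed value $\mathcal H|_x(u,v)$. Truncated Newton methods need the *Hessian operator* $H|_x$, defined by $\langle H|_x(u),v\rangle=\mathcal H|_x(u,v)$.

Carlsson, Nikitin, Troedsson and Wendt [8] derive these objects by hand, using Taylor expansion and polarization. In their experiments the resulting formulas are several times faster than Automatic Differentiation (AD), but they note that such comparisons depend on the software. This leads to a question that does not: *given the cost of $f$, what is the cost of the best possible formula for its bilinear Hessian?*

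We use the nonscalar measure of algebraic complexity theory [7], in which linear operations are free and the other operations are counted. Upper bounds in this measure are classical. If $f$ takes $L$ multiplications, its gradient takes $3L$ [3]. Leibniz' rule gives $6L$ for $\mathcal H|_x(u,u)$ and $9L$ for both $\mathcal H|_x(u,v)$ and $H|_x(u)$, see [10, 11, 17]. Known rules for multiplying truncated polynomials reduce the first two of these three counts to $5L$ and $7L$, as we recall in Section 3.1.

Lower bounds are harder, because a formula found by hand need not contain any intermediate value of the program for $f$. The theorem of Alder and Strassen [2] shows that the rules just mentioned are optimal for multiplying truncated polynomials when all coefficients of the products are required. It does not cover a program that has to return just one number. Other known results concern the whole diagonal of the Hessian for circuits of bounded depth [14], many directional derivatives at once [5], or the difficulty of finding an optimal accumulation scheme [15].

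In this work we prove lower bounds for all exact straight-line programs. The table gives the cost per multiplication in $f$, in the worst case as $L\to\infty$.

| Quantity | Leibniz' rule | Best exact program | Finite differences |
|---|---|---|---|
| $df(u)$ | $3$ | $3$ | $2$ |
| $\mathcal H(u,u)$ | $6$ | $5$ | $3$ |
| $\mathcal H(u,v)$ | $9$ | $7$ | $4$ |
| $d^kf(u,\dots,u)$, $k$ fixed | $(k+1)(k+2)/2$ | $2k+1$ | $k+1$ |
| $H(u)$ | $9$ | between $7$ and $8$ | $6$ |

The lower bounds are cases of one theorem about differential operators with constant coefficients. They remain true when the directions are fixed coordinate vectors. Thus a single entry of the Hessian matrix can cost seven times as much as $f$.

The last column explains why a new method is needed. Arguments that are stable under limits, such as counting parameters or ranks of matrices, also apply to finite differences, and so cannot give more than $4L$ for the bilinear Hessian. The substitution method [16] is not limited in this way, but it removes one multiplication per variable, and our hard functionals have only $O(L^{3/4})$ variables. We show that generic *coefficients* can take the place of the missing variables. More precisely, a representation of a cubic form on a small generic subspace forces one on almost the whole space, where substitution can be used. Restrictions of tensors of high rank have been studied in [6, 13], but those results do not preserve the leading constant, which is essential here.

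Section 2 fixes the model and states the lower bound. Section 3 gives the upper bounds, including a procedure for the Hessian operator with $8L$ multiplications. The lifting theorem is proved in Section 4 and applied in Section 5. Section 6 compares exact and approximate formulas, and Section 7 concludes.

## 2 Taylor expansions and their cost

### 2.1 Programs

**Definition 1.** A *product program* with $L$ steps computes $g_j=a_jb_j$ for $j=1,\dots,L$, where $a_j$ and $b_j$ are affine combinations, with constant real coefficients, of the inputs and of earlier results. Its outputs are affine combinations of the inputs and all results.

In a *general program*, a step may instead compute a quotient $a_j/b_j$, or the values at $a_j$ of finitely many smooth functions of one variable. A general program need only be defined and correct on some nonempty open set of inputs.

Our upper bounds use product programs, and our lower bounds hold for general programs.

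### 2.2 Differential operators and their algebras

Let $p$ be a nonzero real polynomial in $m$ variables $\xi_1,\dots,\xi_m$. For a point $x$ and directions $u_1,\dots,u_m$, put
$$
D_pf(x;u_1,\dots,u_m)=p(\partial_t)\,f(x+t_1u_1+\dots+t_mu_m)\big|_{t=0}.
$$
The choice $p=\xi_1^k$ gives the $k$th directional derivative, and $p=\xi_1\xi_2$ gives the bilinear Hessian.

Only part of a Taylor expansion matters for $D_p$. Define $\lambda(g)=(p(\partial)g)(0)$ for $g\in\mathbb R[t]$, and set
$$
A=\mathbb R[t]/I,\qquad I=\{g:\lambda(gh)=0\text{ for all }h\},\qquad d=\dim A .
$$
This is the apolar algebra of $p$. The ideal $I$ is proper and contains all monomials of degree above $\deg p$. Hence $A=\mathbb R\oplus\mathfrak m$, where the ideal $\mathfrak m$ generated by $t_1,\dots,t_m$ is nilpotent. By construction, $(a,b)\mapsto\lambda(ab)$ is a nondegenerate bilinear form on $A$.

Since $\lambda(gh)=(h(\partial)g(\partial)p)(0)$, we have $I=\{g:g(\partial)p=0\}$. So $d$ is the dimension of the space spanned by $p$ and its partial derivatives of all orders. In particular, $d=k+1$ for $p=\xi_1^k$, and $d=\rho+2$ for a quadratic form of rank $\rho\ge1$. For the bilinear Hessian, $d=4$.

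**Theorem 1.** *Fix $p$. For every sufficiently large $L$ there is a polynomial $f$, of degree at most $3\deg p+3$ in $O(L^{3/4})$ variables, that is computed by a product program with at most $L$ steps, while every general program for $D_pf$ has at least*
$$
(2d-1)L-O(L^{3/4})
$$
*steps. This holds both when the directions are inputs and when they are fixed to be the first $m$ coordinate vectors. The implied constants depend only on $p$.*

### 2.3 An example: sums of triple products

The following functional will prove Theorem 1. Its variables are $x=(t,z)\in\mathbb R^m\times\mathbb R^N$. Let $\mathcal P$ be the space of polynomials in $t$ of degree at most $\deg p$, and let $h=\dim\mathcal P$. Put
$$
f(t,z)=\sum_{i=1}^{\ell}a_i(t,z)\,b_i(t,z)\,c_i(t,z),\qquad a_i(t,z)=\sum_{k=1}^Na_{ik}(t)z_k,\tag{1}
$$
where $a_{ik}\in\mathcal P$, and $b_i,c_i$ have the same form. Let $\mathbb F$ be the field generated by the coefficients of $p$. We take all coefficients of all the $a_{ik},b_{ik},c_{ik}$ to be algebraically independent over $\mathbb F$. This holds for almost every choice.

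The $hN$ monomials $t^\alpha z_k$ take at most $hN$ multiplications, and the products $a_ib_i$ take $\ell$ more. By expanding the $c_i$, we can write $f$ as a sum of $hN$ terms, each a monomial $t^\alpha z_k$ times a linear combination of the $a_ib_i$. Hence
$$
f\text{ has a product program with at most }\ell+2hN\text{ steps.}\tag{2}
$$
When $N$ is much smaller than $\ell$, each triple product therefore costs about one multiplication.

## 3 Computing the bilinear Hessian and the Hessian operator

**Theorem 2.** *Let $f$ have a product program with $L$ steps. Then there are product programs that compute*

1. *$d^kf|_x(u,\dots,u)$ with $(2k+1)L$ steps;*
2. *$D_pf$ with $(2\rho+3)L$ steps if $p$ is a quadratic form of rank $\rho$, and in particular $\mathcal H|_x(u,v)$ with $7L$ steps;*
3. *$f(x)$, $\nabla f|_x$ and $H|_x(u_1),\dots,H|_x(u_r)$ with $(5r+3)L$ steps.*

In the first two cases the factor equals $2d-1$, so it is optimal by Theorem 1. These two cases rest on known multiplication rules, see [7, Chapters 14 and 17] and [4], and we include them for completeness. We have not found the third in the literature.

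### 3.1 The bilinear Hessian and polarization

For the first statement, replace each value in the program by its Taylor polynomial of degree $k$ along $x+tu$. Two such polynomials are multiplied by evaluation at $2k+1$ points followed by interpolation and truncation. Only the $2k+1$ pointwise products are nonlinear.

For the second, a linear change of the directions reduces $p$ to $\sum_{i=1}^\rho\epsilon_i\xi_i^2$ with $\epsilon_i=\pm1$. For the bilinear Hessian, this is the polarization identity
$$
\mathcal H|_x(u,v)=\mathcal H|_x\big(\tfrac{u+v}2,\tfrac{u+v}2\big)-\mathcal H|_x\big(\tfrac{u-v}2,\tfrac{u-v}2\big).
$$
With each value $a$, carry its directional derivatives $a_i=\partial_ia$ and the single number $a_*=\sum_i\epsilon_i\partial_i^2a$. Put $\mu_i^\pm=(a\pm a_i)(b\pm b_i)$. Then
$$
(ab)_i=\tfrac12(\mu_i^+-\mu_i^-),\qquad (ab)_*=ab_*+a_*b+\sum_i\epsilon_i(\mu_i^++\mu_i^--2ab).
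$$
Including $ab$ itself, this takes $2\rho+3$ products.

### 3.2 The Hessian as an operator

Let $c_j$ be the derivative of the output with respect to $g_j$, when all later steps are regarded as functions of $g_j$. By the chain rule, $c_j$ is an affine combination of the products $c_ia_i$ and $c_ib_i$ with $i>j$. Each entry of $\nabla f|_x$ is an affine combination of all these products. This is the usual reverse mode [3, 11].

Let a dot denote the derivative in the direction $u$. Then $\dot a_j$ and $\dot b_j$ are linear in $u$ and the $\dot g_i$ with $i<j$. Likewise, $\dot c_j$ is linear in the derivatives of $c_ia_i$ and $c_ib_i$ with $i>j$, and $H|_x(u)$ is linear in all these derivatives. One multiplication can be saved by computing the $c_j$ before the dotted quantities.

**Procedure 1** (Gradient and Hessian operator). We omit the index $j$.

- **Step 1.** For $j=1,\dots,L$, compute $g=ab$.
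- **Step 2.** For $j=L,\dots,1$, compute $ca$ and $cb$. This gives $\nabla f|_x$.
- **Step 3.** For $j=1,\dots,L$, compute
$$\mu=(a+c)\dot a,\qquad \nu=(b+c)\dot b,\qquad \dot g=(a+b+c)(\dot a+\dot b)-\mu-\nu .$$
- **Step 4.** For $j=L,\dots,1$, compute
$$\dot ca+c\dot a=a(\dot c-\dot a)+\mu,\qquad \dot cb+c\dot b=b(\dot c-\dot b)+\nu .$$
This gives $H|_x(u)$.

Steps 1 and 2 use $3L$ products, and Steps 3 and 4 use $5L$ for each direction. This completes the proof of Theorem 2. ∎

The second and third statements extend to functionals with pointwise nonlinearities $g=\varphi(a)$, such as the Poisson likelihood in [8], if $\varphi(a),\varphi'(a),\varphi''(a)$ are obtained in one step. Indeed, the formulas $g_i=\varphi'a_i$ and $g_*=\varphi'a_*+\varphi''\sum_i\epsilon_ia_i^2$ use $2\rho+2$ products. In Procedure 1 one needs $c\varphi'$ and $c\varphi''$, and then three products for each direction.

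## 4 Cubic forms on generic subspaces

**Theorem 3.** *Let $T$ and $P$ be cubic forms on $\mathbb C^n$ and $\mathbb C^{n'}$. Put $D=n+n'$ and $q=\lceil\sqrt D\,\rceil$, and let $N\ge6q$. Suppose that*
$$
T\circ\Gamma=P\circ\Delta
$$
*for linear maps $\Gamma:\mathbb C^N\to\mathbb C^n$ and $\Delta:\mathbb C^N\to\mathbb C^{n'}$, where the entries of $\Gamma$ are algebraically independent over the field generated by the coefficients of $T$ and $P$. Then there are a subspace $E\subset\mathbb C^n$ and a linear map $\Lambda:E\to\mathbb C^{n'}$ with*
$$
T|_E=P\circ\Lambda,\qquad \operatorname{codim}E\le4q+\frac{6qD}{N}.
$$

The codimension is $o(D)$ as soon as $N/\sqrt D\to\infty$ and $D\to\infty$. The conclusion is an exact identity, not a limit of identities, and this is what will distinguish derivatives from finite differences.

In the proof we reveal the columns of $\Gamma$ and $\Delta$ one at a time, and stop when two more columns say little about the next. This borrows the conditioning argument of correlation rounding [18], with transcendence degree in place of entropy. At the stopping point we pass to tangent spaces twice. The second passage is the argument used in [1, 9] to bound the slice rank of a trilinear form.

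We need some standard facts. Let $K\subset\mathbb C$ be a countable algebraically closed field, and let $y$ be a complex vector. Write $\operatorname{loc}(y/K)$ for the common zero set of all polynomials over $K$ that vanish at $y$. This is an irreducible variety of dimension $\operatorname{trdeg}(K(y)/K)$. The point $y$ is smooth on it, and the tangent space at $y$ is defined over $K(y)$.

*Proof of Theorem 3.* Let $K_0$ be the algebraic closure of the field in the statement. On $\mathbb C^D=\mathbb C^n\oplus\mathbb C^{n'}$, consider the cubic form $(y,y')\mapsto T(y)-P(y')$, and let $R$ be its symmetric trilinear form. Let $\pi$ be the projection onto $\mathbb C^n$. It suffices to find a subspace $W'$ on which $R$ vanishes and such that $E=\pi(W')$ has the stated codimension. A linear right inverse $e\mapsto(e,\Lambda e)$ of $\pi:W'\to E$ then gives $\Lambda$.

**Step 1: a maximal tuple.** Call $w=(w_1,\dots,w_N)\in(\mathbb C^D)^N$ *admissible* if $R$ vanishes on its span and the $nN$ coordinates of $\pi(w_1),\dots,\pi(w_N)$ are algebraically independent over $K_0$. The columns of $\Gamma$ and $\Delta$ together give an admissible tuple. Choose an admissible $w$ of maximal transcendence degree over $K_0$. Let $X$ be its span, and let $K_k$ be the algebraic closure of $K_0(w_1,\dots,w_k)$. We claim that, for $0\le k<N$,
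$$
(w_1,\dots,w_k,x_{k+1},\dots,x_N)\in\operatorname{loc}(w/K_k)\quad\text{for all }x_{k+1},\dots,x_N\in X.\tag{3}
$$

Let $w'$ be such a tuple with $x_i=\sum_j\tau_{ij}w_j$, where the $\tau_{ij}$ are algebraically independent over $K_N$. A polynomial over $K_k$ that vanishes at $w'$ vanishes for all values of the $\tau_{ij}$. So all the tuples in (3), including $w$, belong to $\operatorname{loc}(w'/K_k)$. In particular, an algebraic relation over $K_0$ among the coordinates of the $\pi(w_i')$ would also hold for $w$. Hence $w'$ is admissible.

The first $k$ entries of $w'$ and $w$ agree, so maximality gives $\dim\operatorname{loc}(w'/K_k)\le\dim\operatorname{loc}(w/K_k)$. The first variety is irreducible and contains the second. They are therefore equal, which proves (3).

**Step 2: a chain of subspaces.** For $0\le k<N$, put
$$
Y_k=\operatorname{loc}(w_{k+1}/K_k),\qquad d_k=\dim Y_k.
$$
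Let $U_k$ be the tangent space of $Y_k$ at $w_{k+1}$. Let $W_k$ be the smallest linear subspace defined over $K_k$ that contains $w_{k+1}$.

By (3) we have $X\subset Y_k\subset W_k$. Taking tangent spaces at $w_{k+1}$ gives $X\subset U_k\subset W_k$. For $k\le N-2$, the space $U_k$ is defined over $K_{k+1}$ and contains $w_{k+2}$, so
$$
W_{k+1}\subset U_k\subset W_k,\qquad d_{k+1}\le\dim W_{k+1}\le d_k.\tag{4}
$$

Any permutation of $w$ is again admissible and maximal, and it has the same numbers $d_k$. Indeed, by (3) with $k=0$ it lies in $\operatorname{loc}(w/K_0)$. Having the same transcendence degree as $w$, it satisfies exactly the same polynomial equations over $K_0$.

The $q$ differences $d_{j-2}-d_j$ for $j=q+2,q+4,\dots,3q$ are nonnegative, and their sum is at most $D\le q^2$. Fix such a $j$ with
$$
s:=d_{j-2}-d_j\le q .
$$

**Step 3: a slice of small rank.** For $i\le j$, the quadratic form $y\mapsto R(w_i,y,y)$ is defined over $K_j$ and vanishes at $w_{j+1}$. It therefore vanishes on $Y_j$, and differentiation shows that $R(w_i,w_{j+1},\cdot)$ vanishes on $U_j$.

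By (4), $U_j$ has codimension at most $s$ in $W_j$. So the first $s+1\le j$ of these linear forms are linearly dependent on $W_j$. We now permute $w_1,\dots,w_j$ and use the notation of Step 2 for the permuted tuple. This changes neither $K_j,Y_j,U_j,W_j$ nor the numbers $d_k$. We may thus assume that there is a vector
$$
x=w_j+\sum_{i=1}^{s}\alpha_iw_i,\qquad\alpha_i\in\mathbb C,\tag{5}
$$
such that $R(x,w_{j+1},\cdot)$ vanishes on $W_j$.

The quadratic form $Q(y)=R(x,y,y)$ vanishes on $Y_j$, and $w_{j+1}$ is in the kernel of $Q|_{W_j}$. Given $\dot y\in U_j$, take an analytic curve $y(\tau)$ in $Y_j$ that starts at $w_{j+1}$ with velocity $\dot y$. Then
$$
0=Q(y(\tau))=Q(y(\tau)-w_{j+1})=\tau^2Q(\dot y)+O(\tau^3).
$$
Hence $Q$ vanishes on $U_j$. Put $W=W_{j-1}$. By (4), $U_j\subset W$ and $\dim W\le d_{j-2}$, so $U_j$ has codimension at most $s$ in $W$. It follows that the rank $\sigma$ of $Q|_W$ is at most $2s$.

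**Step 4: a large subspace on which $R$ vanishes.** Let $\Sigma=\operatorname{loc}(x/K_{j-1})$. Since $x\in X\subset W$, we have $\Sigma\subset W$. By (5), the coordinates of $w_j$ lie in $K_{j-1}(x,\alpha_1,\dots,\alpha_s)$. Hence $\dim\Sigma\ge d_{j-1}-s$, and the tangent space $U$ of $\Sigma$ at $x$ has codimension at most $2s$ in $W$.

The condition that $R(x',\cdot,\cdot)|_W$ has rank at most $\sigma$ is given by polynomial equations over $K_{j-1}$. It holds at $x$, and hence on $\Sigma$. Take an analytic curve $x(\tau)$ in $\Sigma$ that starts at $x$ with velocity $\dot x\in U$. Split $W$ into a complement of $Z=\ker(Q|_W)$ and $Z$ itself, and write the matrix of $R(x(\tau),\cdot,\cdot)|_W$ as
$$
\begin{pmatrix}M_{11}(\tau)&M_{12}(\tau)\\ M_{21}(\tau)&M_{22}(\tau)\end{pmatrix}.
$$
At $\tau=0$ the $\sigma\times\sigma$ block $M_{11}$ is invertible and the other blocks vanish. The rank condition gives $M_{22}=M_{21}M_{11}^{-1}M_{12}=O(\tau^2)$. Thus $R(\dot x,y,y')=0$ for all $y,y'\in Z$. We conclude that $R$ vanishes on $W'=U\cap Z$, which has codimension at most $4s\le4q$ in $W$.

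**Step 5: the projection.** Put $k=j-1$, so that $k\le3q\le N/2$. Let $\kappa$ be the codimension of $\pi(W)$ in $\mathbb C^n$. This subspace is defined over $K_k$ and contains every $\pi(w_i)$. Counting transcendence degrees over $K_0$ gives
$$
nN\le kD+(N-k)(n-\kappa).
$$
Therefore $\kappa\le kD/(N-k)\le6qD/N$, and $\pi(W')$ has codimension at most $4q+6qD/N$. ∎

## 5 Lower bounds

The *product rank* $\operatorname{pr}(F)$ of a cubic form $F$ is the least number of products of three complex linear forms that sum to $F$, see [12]. We prove Theorem 1 through three propositions on this quantity.

### 5.1 From programs to cubic forms

The first is a version of Strassen's truncation argument [19]. For our purpose it matters that no constant factor is lost.

**Proposition 1.** *Suppose that a general program with $M$ steps computes $F$ near a point. Then the cubic term of the Taylor expansion of $F$ at that point has product rank at most $M$.*

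*Proof.* Write $a^{(i)}$ for the term of degree $i$ in the expansion of a value $a$. We construct quadratic forms $q_1,\dots,q_M$, each a product of two linear forms, with the following property. For every value $a$ available after step $j$, the term $a^{(2)}$ is a linear combination of $q_1,\dots,q_j$, and $a^{(3)}$ is a combination of them with linear forms as coefficients.

This holds for the inputs and is preserved by affine combinations. For a product $g=ab$, take $q_j=a^{(1)}b^{(1)}$ and use $g^{(i)}=\sum_ka^{(k)}b^{(i-k)}$. For a quotient $g=a/b$, take $q_j=g^{(1)}b^{(1)}$, expand $a=gb$ in the same way, and solve first for $g^{(2)}$ and then for $g^{(3)}$.

For $g=\varphi(a)$, take $q_j=(a^{(1)})^2$, which does not depend on $\varphi$. If $\varphi_i$ are the Taylor coefficients of $\varphi$ at $a^{(0)}$, then
$$
g^{(2)}=\varphi_1a^{(2)}+\varphi_2q_j,\qquad g^{(3)}=\varphi_1a^{(3)}+2\varphi_2a^{(1)}a^{(2)}+\varphi_3a^{(1)}q_j .
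$$
This completes the induction. ∎

### 5.2 Direct sums

We now extend the scalars of $A$ to $\mathbb C$, and define a cubic form on $V=(A^3)^\ell$ by
$$
T_\ell\big((a_i,b_i,c_i)_{i\le\ell}\big)=\sum_{i=1}^\ell\lambda(a_ib_ic_i).
$$
Fix a basis of $A$ that consists of monomials. In this basis $T_\ell$ has coefficients in $\mathbb F$. Expanding $a_1$ and $b_1$ in the basis shows that $\operatorname{pr}(T_1)\le d^2$.

For tensor rank, the next bound follows from the Alder–Strassen theorem [2]. Product rank can be smaller, because each factor may mix all three groups of variables, so we give a direct proof by substitution.

**Proposition 2.** $\operatorname{pr}(T_\ell)\ge(2d-1)\ell$.

*Proof.* Orthogonal complements in $A$ refer to the form $\lambda(ab)$. The subspace
$$
S=(\mathfrak m\times\mathfrak m\times\mathfrak m^\perp)^\ell\subset V
$$
has dimension $(2d-1)\ell$.

Suppose that $T_\ell$ is a sum of $M$ products. Start with $E=V$ and go through the products in order. If the current product has a factor that does not vanish on $E\cap S$, replace $E$ by its intersection with the kernel of that factor. This lowers $\dim(E\cap S)$ by one. It preserves $E+S=V$, since any point of $E$ can be moved into the kernel by adding an element of $E\cap S$.

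At the end $\dim(E\cap S)\ge\dim S-M$, so it suffices to show that $E\cap S=0$. Let $e=(\alpha_i,\beta_i,\gamma_i)_{i\le\ell}\in E\cap S$. Each product either vanishes on $E$ or has three factors that vanish at $e$. Differentiating $T_\ell|_E$ in the direction $e$ therefore gives
$$
\sum_i\lambda(\alpha_ib_ic_i+a_i\beta_ic_i+a_ib_i\gamma_i)=0\quad\text{on }E.\tag{6}
$$

Assume that all $\alpha_i,\beta_i$ lie in $\mathfrak m^j$, as they do for $j=1$. Choose arbitrary scalars $a_i^0,b_i^0$ and arbitrary $c_i^0\in(\mathfrak m^{j+1})^\perp$. Since $E+S=V$, there is a point of $E$ with
$$
a_i\in a_i^0+\mathfrak m,\qquad b_i\in b_i^0+\mathfrak m,\qquad c_i\in c_i^0+\mathfrak m^\perp.
$$
At this point (6) becomes
$$
\sum_i\Big(b_i^0\lambda(\alpha_ic_i^0)+a_i^0\lambda(\beta_ic_i^0)+a_i^0b_i^0\lambda(\gamma_i)\Big)=0 .
$$
As the choices were arbitrary, $\alpha_i,\beta_i\in(\mathfrak m^{j+1})^{\perp\perp}=\mathfrak m^{j+1}$ and $\lambda(\gamma_i)=0$. Induction on $j$ gives $\alpha_i=\beta_i=0$, since $\mathfrak m$ is nilpotent. Finally, $\gamma_i$ is orthogonal to both $\mathfrak m$ and $1$, so $\gamma_i=0$. ∎

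Theorem 3 carries this bound over to far fewer variables.

**Proposition 3.** *There is a constant $C$, depending only on $d$, with the following property. If $C\sqrt\ell\le N\le\ell$ and the entries of the linear map $\Gamma:\mathbb C^N\to V$ are algebraically independent over $\mathbb F$, then*
$$
\operatorname{pr}(T_\ell\circ\Gamma)\ge(2d-1)\ell-C\ell^{3/2}/N .
$$

*Proof.* Let $M=\operatorname{pr}(T_\ell\circ\Gamma)$. We may assume that $M\le(2d-1)\ell$. Then $T_\ell\circ\Gamma=P\circ\Delta$ for a linear map $\Delta$, where $P=\sum_{j\le M}y_{j1}y_{j2}y_{j3}$. Here $D=3d\ell+3M\le9d\ell$, so Theorem 3 applies if $C$ is large. It gives a subspace $E\subset V$ with
$$
\operatorname{pr}(T_\ell|_E)\le M,\qquad\kappa:=\operatorname{codim}E=O(\ell^{3/2}/N).
$$

Suppose that $\kappa<\ell$. Some $\kappa$ coordinate vectors span a complement of $E$. Choose $\kappa$ of the $\ell$ blocks $A^3$ that together contain them. Then $E$ projects onto the sum of the other $\ell-\kappa$ blocks.

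Compose $T_\ell|_E$ with a linear right inverse of this projection. The result is $T_{\ell-\kappa}$ plus $\kappa$ forms, each obtained from $T_1$ by a linear substitution. Proposition 2 gives
$$
(2d-1)(\ell-\kappa)\le M+\kappa d^2.
$$
This inequality is trivial when $\kappa\ge\ell$, and it implies the claim. ∎

### 5.3 Proof of Theorem 1

Take the functional (1) with $N=\lceil L^{3/4}\rceil$ and $\ell=L-2hN$. By (2), it has a product program with at most $L$ steps.

First let $u_1,\dots,u_m$ be fixed rational directions whose $t$-components form an invertible $m\times m$ matrix $G$. The first $m$ coordinate vectors are an example. Suppose that a general program with $M$ steps computes $D_pf$ for these directions on an open set of points $(t,z)$. Fix a rational $t_0$ that occurs in this set. The program then computes a polynomial of degree at most three in $z$, whose cubic part is
$$
F(z)=p(\partial_\tau)f(t_0+G\tau,z)\big|_{\tau=0}.
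$$
The $z$-components of the directions contribute only terms of lower degree. By Proposition 1, $\operatorname{pr}(F)\le M$.

Now $F=T_\ell\circ\Gamma$, where the $k$th column of $\Gamma$ consists of the classes in $A$ of
$$
a_{ik}(t_0+G\tau),\qquad b_{ik}(t_0+G\tau),\qquad c_{ik}(t_0+G\tau),\qquad i\le\ell .
$$
The linear map $\mathcal P\to A$ that sends $g$ to the class of $g(t_0+G\tau)$ has rank $d$, and its matrix has entries in $\mathbb F$. The entries of $\Gamma$ are thus linearly independent $\mathbb F$-linear forms in the coefficients of (1), so they are algebraically independent over $\mathbb F$. For large $L$, Proposition 3 gives
$$
M\ge(2d-1)\ell-C\ell^{3/2}/N=(2d-1)L-O(L^{3/4}).
$$

If the directions are inputs, the open set on which the program is correct contains a point with directions of the above kind. Fixing them reduces the claim to the case just proved. ∎

The proof also applies to the Hessian operator. Fix $r$ and take $p=\sum_{i\le r}\xi_i\xi_{r+i}$, for which $d=2r+2$. Given a program for $H|_x(u_1),\dots,H|_x(u_r)$, fix rational $u_i$ in its domain and rational $v_i$ so that all $2r$ of the $t$-components are independent. Then $D_pf=\sum_i\langle H|_x(u_i),v_i\rangle$ is a linear combination of the outputs. Together with Theorem 2, this places the worst-case cost of $r$ applications of the Hessian operator between $(4r+3)L-O(L^{3/4})$ and $(5r+3)L$.

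The hard functional can also be made strongly convex, by adding a large multiple of $(1+\|x\|^2)^K$ with $2K\ge\deg f$. This term takes $O(N)$ multiplications. So does its image under $D_p$, since a product in $A$ takes at most $d^2$. Only the constants in the error terms change.

## 6 Exact and approximate formulas

For each fixed $\varepsilon$, the quotient
$$
\frac{f(x+\varepsilon u+\varepsilon v)-f(x+\varepsilon u)-f(x+\varepsilon v)+f(x)}{\varepsilon^2}
$$
takes $4L$ multiplications, and it converges to $\mathcal H|_x(u,v)$ as $\varepsilon\to0$. By Theorem 1, the limit can cost $7/4-o(1)$ times as much as every one of its approximants.

The corresponding phenomenon for tensors is the gap between rank and border rank. (The border rank of a tensor is the least $B$ for which it is a limit of tensors of rank at most $B$.) For $N\times N\times N$ tensors, ratios approaching $3$ are known [4, 20]. In those examples the rank is $O(N)$, and we know of no earlier example in which the difference is superlinear in $N$. Since the rank never exceeds $N^2$, the following difference has the largest possible order.

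**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that, for all large $N$, the following exist for some integer $B\ge\delta N^2$:*

1. *a cubic form in $N$ variables that is a limit of forms with product programs of $B$ steps, but needs at least $(2-\epsilon)B$ steps in every general program;*
2. *a complex $N\times N\times N$ tensor of border rank at most $B$ and rank at least $(2-\epsilon)B$.*

*Proof.* Take $p=\xi_1^{d-1}$ with $d>2/\epsilon$. Put $\ell=\lfloor N^2/C^2\rfloor$, with $C$ from Proposition 3, and $B=d\ell+N$. Let $F=T_\ell\circ\Gamma$, where $\Gamma$ has algebraically independent real entries. For large $N$,
$$
\operatorname{pr}(F)\ge(2d-2)\ell\ge(2-\epsilon)B .
$$
Proposition 1 gives the lower bound in the first statement.

The functional $\lambda$ is a derivative of order $d-1$ at zero, and so it is a limit of finite differences on $d$ points. Hence $F$ is a limit of sums of $d\ell$ products of three linear forms. As in (2), each such sum takes at most $d\ell+N$ multiplications.

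For the second statement, write $F(z)=\sum_i\lambda(a_i(z)b_i(z)c_i(z))$ and take the trilinear form $\sum_i\lambda(a_i(x)b_i(y)c_i(z))$. The same finite differences show that its border rank is at most $d\ell$. Setting $x=y=z$ shows that its rank is at least $\operatorname{pr}(F)$. ∎

## 7 Conclusion

When nonlinear operations are counted, Taylor expansion combined with polarization and interpolation is, to leading order, worst-case optimal for the bilinear Hessian and for directional derivatives of every fixed order. It improves on Leibniz' rule by the factor $9/7$ for the bilinear Hessian and $6/5$ for the quadratic form in Newton's step rule, and no rewriting does asymptotically better for all functionals. Particular functionals may allow larger savings. Our measure also ignores linear operators and memory traffic, which can dominate the running time in practice.

We have not determined the constant for the Hessian operator, which lies between $7$ and $8$. The lower bound uses only a cubic Taylor term and ignores the order of the steps, whereas Procedure 1 has to compute $\dot g_j$ before $\dot c_j$ is available. A lifting theorem that retains this order might decide whether the Hessian operator is strictly more expensive than the bilinear Hessian.
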